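# SPLIT LEARNING WITHOUT CLIENT-SIDE SYNCHRONIZATION: TIGHT NON-CONVEX BOUNDS AT CONSTANT LEARNING RATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In Split Learning (SL), clients take turns training a model together with a server. They may relay the client-side part of the model or keep it private. Known guarantees for the first mode improve as the clients' data become more similar. We show that in the second mode, similarity does not help in the worst case. We consider non-negative $L$-smooth losses with initial value at most $\Delta$, constant learning rates, a global learning rate $\eta_g\ge1$, $N$ clients, $K$ local steps and $R\gtrsim\log^2(NK)$ rounds. With exact gradients and cyclic order, the optimally tuned worst-case average squared gradient norm is $\Theta\big(L\Delta/R+L\Delta/(\eta_gR)^{2/3}\big)$. The upper bound needs no heterogeneity assumption. The lower bound uses identical clients with identical initializations. We also obtain matching bounds with gradient noise, and for random reshuffling when $R\ge N$. Finally, for cyclic order and $N\ge3$, every choice of learning rates admits a problem with identical clients on which the loss grows exponentially. The hard problems may depend on the learning rates.

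## 1 INTRODUCTION

SL (Gupta & Raskar, 2018) cuts a model into a client half and a server half, and lets the clients train with the server one after another. In *synchronized* SL, each client passes its half to the next client. In *unsynchronized* SL, each client keeps its own half (Singh et al., 2019). The second mode saves communication and avoids exposing client-side weights.

The paper *Convergence Analysis of Split Learning on Non-IID Data*, henceforth CASL, analyzes the first mode under the assumption
$$\frac1N\sum_i\|\nabla f_i(x)\|^2\le B^2\|\nabla f(x)\|^2+G^2. \tag{1}$$
Its Theorem 1 has two main consequences. With exact gradients, the drift error is proportional to $G^2$ and vanishes on IID data. Moreover, every learning rate below a threshold of order $1/(NKL\max\{B,\eta_g\})$ is safe. Appendix A of CASL mentions the unsynchronized mode and leaves it aside.

We ask how far these conclusions extend. RQ1: *Does data similarity still improve the guarantee without synchronization?* RQ2: *Is there still a safe learning rate?* Both answers are negative. Identical clients meet the server at different times, and a non-convex loss can amplify this difference until they act as heterogeneous clients.

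**Main contributions.** We assume smooth non-negative losses, full participation, constant learning rates and $\eta_g\ge1$.

- We prove an upper bound for unsynchronized SL without (1), using a server learning rate $N$ times smaller than the client rate (Theorem 1).
- We prove a lower bound with identical clients for every pair of client and server learning rates, provided $R\gtrsim\log^2(NK)$ (Theorem 2). It matches the upper bound for cyclic order, and for random reshuffling when $R\ge N$.
- For cyclic order and $N\ge3$, we show that identical clients with exact gradients can diverge at any positive learning rates (Theorem 3). At the learning rates of Theorem 1, the growth exponent is optimal up to a constant factor.

## 2 PRELIMINARIES AND ALGORITHM OF UNSYNCHRONIZED SPLIT LEARNING

There are $N\ge2$ clients. Client $i$ has a loss $f_i(u,v)$, where $u$ is the client half and $v$ is the server half. The state is $z=(u_1,\dots,u_N,v)$. The training loss and the stationarity measure are
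$$F(z)=\frac1N\sum_i f_i(u_i,v),\qquad 
\Phi(z)=\frac1N\sum_i\|\nabla_uf_i(u_i,v)\|^2+\Big\|\frac1N\sum_i\nabla_vf_i(u_i,v)\Big\|^2 .$$
If all clients have the same loss $f$ and the same half, then $\Phi=\|\nabla f\|^2$. In general, $\Phi\le\frac1N\sum_i\|\nabla f_i(u_i,v)\|^2$, so our lower bounds also apply to the gradients of the clients' complete models.

**Algorithm 1** (Unsynchronized SL with a global learning rate). All clients start from the same $u^0$. In round $r=0,1,\dots$:

1. Start from $z^r$ and choose a permutation of the clients.
2. In that order, each client $i$ performs $K$ steps. A step draws a stochastic gradient $(g^u,g^v)$ of $f_i$ at the current $(u_i,v)$ and sets
$$u_i\leftarrow u_i-\eta_cg^u,\qquad v\leftarrow v-\eta_sg^v.$$
3. If $\tilde z$ is the resulting state, set $z^{r+1}=z^r+\eta_g(\tilde z-z^r)$.

For $\eta_c=\eta_s$, this is Algorithm 1 of CASL with the client-side relay removed. The effective learning rates are
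$$\tau_c=\eta_gK\eta_c,\qquad \tau_s=\eta_gNK\eta_s .$$

**Client orders.** A *prescribed order* is any deterministic or random sequence of permutations chosen independently of the losses and the gradient noise. *Cyclic order* repeats one permutation. *Random reshuffling* draws independent uniform permutations.

**Error criterion.** We study $\mathcal E_R=\frac1R\sum_{r<R}\mathbb E\,\Phi(z^r)$. The proof in CASL bounds the corresponding average. We do not pass to the averaged model, because that step is not valid for general non-convex losses.

## 3 RELATED WORK

**Variants of SL.** Singh et al. (2019) compare the communication costs of the two modes. Pal et al. (2021) propose separate client and server learning rates. Han et al. (2024) and Dachille et al. (2024) study SplitFed, which averages the client halves in every round.

**Convergence analysis of SL.** Li & Lyu (2023; 2025) sharpen the bounds for synchronized sequential training and prove lower bounds in the convex cases. Related results on shuffling include Mishchenko et al. (2020), Cha et al. (2023) and Koloskova et al. (2024). In those settings, identical clients with exact gradients simply run gradient descent.

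The closest theory with private parameters is that of Pillutla et al. (2022), for parallel federated learning. They assume bounded gradient diversity for *all* values of the private parameters. Identical data do not imply that assumption. We know of no earlier tight rate or divergence result for unsynchronized sequential SL.

**Borrowed techniques.** Theorem 1 follows Khaled & Richtárik (2023) and Mishchenko et al. (2020) in bounding gradients by losses and allowing a factor exponential in the horizon. Our server-side test problems use opposite linear terms (Safran & Shamir, 2020) and one-sided curvature (Rajput et al., 2020). Drori & Shamir (2020) place flat bumps at points determined by the step size. Theorem 3 uses a discrete version of the drift caused by a travelling wave (Stokes, 1847). The new ingredient is a single loss that assigns different roles to identical clients and keeps them in those roles as the loss grows.

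## 4 CONVERGENCE ANALYSIS OF UNSYNCHRONIZED SL

### 4.1 ASSUMPTIONS

**Assumption 1** (Smoothness). *Each $\nabla f_i$ is $L$-Lipschitz in $(u,v)$.*

**Assumption 2** (Gradient noise). *Given the past, each stochastic gradient is unbiased and has variance at most $\sigma^2$.*

**Assumption 3** (Initial loss). *Each $f_i$ is non-negative, and $F(z^0)\le\Delta$.*

Clients are *identical* if they have the same loss and the same noise distribution. Identical clients satisfy (1) with $B=1$ and $G=0$. Throughout, $\eta_g\ge1$, and $c,C$ denote positive absolute constants whose values may change.

### 4.2 CONVERGENCE RESULTS AND DISCUSSION

**Theorem 1.** *Let Assumptions 1–3 hold, and let $\tau_c=\tau_s=\tau\le1/(12L)$. Take $\omega=1$ for an arbitrary prescribed order, or $\omega=N^{-1/2}$ for random reshuffling. Put $\kappa=\omega^2(\tau L)^3/\eta_g^2$. Then*
$$\mathbb EF(z^R)\le e^{7\kappa R}\Big(\Delta+\frac{3RL\tau^2\sigma^2}{K}\Big),\qquad
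\mathcal E_R\le e^{7\kappa R}\Big(\frac{4\Delta}{\tau R}+\frac{12L\tau\sigma^2}{K}\Big).$$

**Corollary 1.** *In Theorem 1, choose*
$$\tau=\min\Big\{\frac1{12L},\ \frac1L\Big(\frac{\eta_g^2}{\omega^2R}\Big)^{1/3},\ \Big(\frac{\Delta K}{L\sigma^2R}\Big)^{1/2}\Big\}.$$
*Then $\mathcal E_R\le C\,U(\omega)$, where*
$$U(\omega)=\underbrace{\frac{L\Delta}{R}}_{\text{initialization}}+\underbrace{L\Delta\Big(\frac{\omega}{\eta_gR}\Big)^{2/3}}_{\text{drift}}+\underbrace{\sigma\sqrt{\frac{L\Delta}{KR}}}_{\text{noise}} .$$

**Theorem 2.** *Fix $L,\Delta>0$, $N\ge2$, $K\ge1$, $\eta_g\ge1$, $R\ge C\log^2(NK)$ and $0\le\sigma^2\le L\Delta KR$. Let $\eta_c,\eta_s>0$ be arbitrary.*

*(a) For cyclic order, some problem with identical clients satisfies Assumptions 1–3 and has $\mathcal E_R\ge c\,U(1)$.*

*(b) If $R\ge N$, then for every prescribed order, some such problem has $\mathcal E_R\ge c\,U(N^{-1/2})$.*

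The restriction on $\sigma$ only excludes the range in which the noise term exceeds $L\Delta$, the order of the trivial bound $\Phi(z^0)\le2L\Delta$.

**Theorem 3.** *Fix $L,\Delta>0$, $N\ge3$, $K\ge1$, $\eta_g\ge1$ and any $\eta_c,\eta_s>0$. Put*
$$t=\min\{\tau_sL,1\},\qquad \gamma=\frac{t}{\eta_g}\min\Big\{\frac{t^2}{\eta_g},\ \tau_cL\Big\}.$$
*Some problem with identical clients and exact gradients satisfies Assumptions 1–3 and, under cyclic order, has $\Phi(z^r)\to\infty$ and*
$$\liminf_{r\to\infty}\frac{\log F(z^r)}{r}\ge c\gamma .$$

**Effect of data heterogeneity.** For cyclic order, and for random reshuffling with $R\ge N$, the tuned worst-case rates for identical and arbitrary clients agree up to constants in the range of Theorem 2. Lemma 2 explains why. After a warm-up, identical clients can make the server perform exactly the updates of synchronized SL on a heterogeneous problem.

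**Threshold learning rate.** Under the conditions of Theorem 3, no positive learning rate keeps the loss bounded on all IID problems. If $\tau_c=\tau_s=\tau\le1/(12L)$, then $\gamma=(\tau L)^3/\eta_g^2$. The exponential factor in Theorem 1 is therefore necessary for cyclic order, and its exponent has the right order.

**Effect of $K$ and $\eta_g$.** In the range of Theorem 2, local steps improve only the noise term. The global learning rate reduces the drift term even on IID data. With exact gradients and cyclic order, increasing $\eta_g$ from $1$ to $\sqrt R$ improves the rate from $R^{-2/3}$ to $R^{-1}$. Larger values give no further improvement in order.

**Effect of the client order.** When $R\ge N$, no prescribed order improves on the worst-case rate of random reshuffling by more than a constant factor.

### 4.3 COMPARISON BETWEEN THE TWO MODES

Table 1: Tuned error with exact gradients. The last three rows hold both for identical and for arbitrary clients, and assume $R\ge C\log^2(NK)$.

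| Mode | Setting | Error |
|---|---|---|
| Synchronized | Identical clients, $\eta_g=1$ (gradient descent) | $O(L\Delta/(NKR))$ |
| Synchronized | Assumption (1), $\eta_g=1$ (CASL) | $O(BL\Delta/R+(L\Delta G/R)^{2/3})$ |
| Unsynchronized | Cyclic, $\eta_g=1$ | $\Theta(L\Delta/R^{2/3})$ |
| Unsynchronized | Reshuffling, $\eta_g=1$, $R\ge N$ | $\Theta(L\Delta/(N^{1/3}R^{2/3}))$ |
| Unsynchronized | Cyclic, $\eta_g\ge\sqrt R$ | $\Theta(L\Delta/R)$ |

The third row is the second row with $B=1$ and $G^2=L\Delta$. Removing the relay thus costs as much as the largest heterogeneity that the initial loss permits. With noise, the $1/\sqrt{NKR}$ rate of CASL becomes $1/\sqrt{KR}$.

## 5 CONCLUSION

The worst-case benefit of similar data in CASL depends on relaying the client half. Without the relay, identical clients attain the worst non-convex rate in the ranges stated above, and under cyclic order with $N\ge3$ they can diverge at any constant learning rates. Our examples depend on the learning rates and start the client half at an unstable point, so they do not show how often this happens in practice. We have not treated varying learning rates, $\eta_g<1$, or divergence under random reshuffling.

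## A PROOF OF RESULTS

### A.1 BASIC TECHNICAL LEMMAS AND NOTATIONS

Within a round, steps are indexed by $n=0,\dots,NK-1$, and $i(n)$ is the active client. We write $\theta=NK\eta_s=\tau_s/\eta_g$ and $x_\pm=\max\{\pm x,0\}$. In the lower bounds, we label the clients by their positions in round $0$.

**Normalization.** Call $f\ge0$ *normalized* if it is $\Lambda$-smooth and its initial value is at most $\Lambda$, where $\Lambda$ is a sufficiently large absolute constant. Then
$$\tilde f(x)=(\Delta/\Lambda)\,f\big(\sqrt{L/\Delta}\,x\big)$$
satisfies Assumptions 1 and 3. A run on $\tilde f$ is a rescaled run on $f$, with local learning rates multiplied by $L/\Lambda$ and noise level $\sigma\Lambda/\sqrt{L\Delta}$. The value of $\Phi$ for $\tilde f$ is $L\Delta/\Lambda^2$ times its value for $f$. It therefore suffices to prove Theorems 2 and 3 with normalized losses, setting $L=\Delta=1$ in the claimed bounds.

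**Fixed functions.** Define the non-increasing, $1$-smooth ramp
$$q(s)=\begin{cases}3/2-s,&s\le1,\\ \tfrac12(2-s)_+^2,&s\ge1.\end{cases}$$
Fix the following $C^\infty$ functions:

- $\psi:\mathbb R\to[0,1]$, supported in $[-1/3,1/3]$, with $\psi(0)=1$ and hence $\psi'(0)=0$;
- a non-increasing $h$ on $[0,\infty)$, with $h(\nu)=8-\nu^2/2$ on $[0,3]$ and $h=0$ on $[4,\infty)$;
- a non-decreasing $\chi$, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$;
- a non-decreasing $\beta$, equal to $0$ below $0.8$ and to $1$ above $0.9$.

For $y\in\mathbb R^N$, define the *selectors*
$$\chi_j(y)=\chi(\|y\|)\,\beta(\langle y,e_j\rangle/\|y\|),\qquad \chi_j(0)=0.$$
Their supports are disjoint, since $2(0.8)^2>1$. Their first two derivatives have operator norms bounded independently of $N$. They are homogeneous of degree zero on $\|y\|\ge2$.

**The clock.** Let $u\in\mathbb R^N$, let $s$ be a scalar server coordinate, and put $a=\min\{\eta_s,1/(NK)\}$. Define
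$$S(u,s)=\frac a{\eta_s}q(s)+a^2-a^2\sum_{j=1}^N\psi\Big(\frac sa-(j-1)K\Big)\sin\langle u,e_j\rangle .$$
The bumps have disjoint supports and $a\le\min\{\eta_s,1\}$. Hence $S\ge0$, $S(0,0)\le3$, and $S$ is $C$-smooth.

**Lemma 1** (Separation of identical clients). *Let every client use exact gradients of $S(u,s)+P(u,w)$, where $(s,w)$ is the server half. Suppose that, wherever $\rho=\rho(w)$ is positive,*
$$P(u,w)=g(w)+\rho^2\Big[h(\|u\|/\rho)-\sum_j\chi_j(u/\rho)\,m_j(w)\Big],\qquad m_j\ge0. \tag{2}$$
*Start from $u=0$, $s=0$ and $\rho=1$. Suppose that throughout each round, including its global update, $\rho$ stays within a factor $e^{\pm\epsilon}$ of its value at the start of that round, where $\epsilon=\min\{1,\tau_c\}/100$. Put*
$$r_0=1+\Big\lceil\frac{(\log(5/(\eta_ca^2)))_+}{\log(1+\tau_c/2)}\Big\rceil. \tag{3}$$
*Then, for any order and every round $r\ge r_0$, client $j$ has $u_j=\nu\rho e_j$ with $\nu>2$, both at the start of the round and at each of its local steps.*

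*Proof.* At integer multiples of $a$, every bump has zero derivative in $s$. Since $NKa\le1$, step $n$ of round $0$ therefore takes place at $s=na$. The $j$-th bump is active exactly at the first step of client $j$. At that step $u_j=0$ and $\nabla_uP=0$, so the client moves to $\eta_ca^2e_j$. After round $0$ we have $s\ge NKa$, because $\eta_g\ge1$. From then on $s$ never decreases, and no bump is active again.

At $u=\nu\rho e_j$ with $\nu>0$,
$$-\nabla_uP=\rho\,[-h'(\nu)+\chi'(\nu)m_j(w)]\,e_j .$$
The coefficient of $e_j$ is non-negative, and it is at least $\|u\|$ when $\nu\le3$. Thus client $j$ stays on its ray and never moves inward. Since $\eta_g\ge1$, the global update does not move it inward either.

Let $\nu^r=\|u_j^r\|/\rho(w^r)$. Then $\nu^1\ge\eta_ca^2/2$. Consider a round $r\ge1$. If client $j$ has $\nu>3$ at one of its steps, then $\nu^{r+1}\ge3e^{-2\epsilon}\ge5/2$. Otherwise each of its steps adds at least $\eta_c\|u_j^r\|$ to its norm, so
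$$\nu^{r+1}\ge(1+\tau_c)e^{-\epsilon}\nu^r\ge(1+\tau_c/2)\nu^r.$$
In both cases $\nu^{r+1}\ge\min\{5/2,(1+\tau_c/2)\nu^r\}$. Hence $\nu^r\ge5/2$ for $r\ge r_0$. During those rounds, $\nu\ge\frac52e^{-\epsilon}>2$. $\square$

**Lemma 2** (Identical clients simulate heterogeneous clients). *Let $g,b_1,\dots,b_N$ be $1$-smooth functions of $w$, with $g\ge0$, $g(0)\le1$, $|b_j|\le63$ and $\sum_jb_j=0$. There is a normalized loss, shared by all clients, with the following property. For any order and every round $r\ge r_0$, each step of client $j$ performs*
$$w\leftarrow w-\eta_s\nabla(g+b_j)(w),$$
*and $\Phi(z^r)\ge\|\nabla g(w^r)\|^2$.*

*Proof.* Start at the origin and take
$$f=S(u,s)+g(w)+126+h(\|u\|)-\sum_j\chi_j(u)\,(63-b_j(w)).$$
At most one selector is nonzero at any point, so $f\ge0$. Boundedness and smoothness of $b_j$ give $\|\nabla b_j\|\le C$, so $f$ is normalized. Apply Lemma 1 with $\rho\equiv1$. From round $r_0$ on, client $j$ has $\chi_j=1$ and all other selectors equal to zero. Its $w$-gradient is therefore $\nabla(g+b_j)$, and these gradients average to $\nabla g$. $\square$

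Lemma 2 does not control $w^{r_0}$. We will apply it to problems that are hard from every starting point.

### A.2 PROOF OF THEOREM 1 AND COROLLARY 1

Give the state space the Euclidean norm $\|z\|_*^2=\frac1N\sum_i\|u_i\|^2+\|v\|^2$. In the corresponding inner product, $F$ is $L$-smooth and $\|\nabla F\|_*^2=\Phi$.

Condition on the past at the start of round $r$. If $\omega=1$, also condition on the order. Write $F$ and $\Phi$ for the values at $z^r$, and put $x_i=(u_i^r,v^r)$. Let $p_n$ be the point at which step $n$ evaluates its gradient. Write that stochastic gradient as
$$\nabla f_{i(n)}(x_{i(n)})+\delta_n+\xi_n,\qquad \|\delta_n\|\le L\|p_n-x_{i(n)}\|,$$
where the $\xi_n$ are martingale differences. Put $D=\frac1{NK}\sum_n\mathbb E\|p_n-x_{i(n)}\|^2$.

**Drift.** Let $\bar g=\frac1N\sum_i\nabla_vf_i(x_i)$ and $d_i=\nabla_vf_i(x_i)-\bar g$. Non-negativity and smoothness imply $\|\nabla f_i\|^2\le2Lf_i$. Hence $H:=\frac1N\sum_i\|d_i\|^2\le2LF$.

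A partial sum $\frac1{NK}\sum_{m<n}d_{i(m)}$ has the form $\frac1N\sum_j\alpha_jd_{\pi(j)}$, with fixed $\alpha_j\in[0,1]$. Its squared norm is at most $H$. For a uniform permutation $\pi$, its expected squared norm is
$$\frac{H}{N(N-1)}\sum_j(\alpha_j-\bar\alpha)^2\le \frac HN .$$
In both cases the bound is $\omega^2H$.

We have $K\eta_c=NK\eta_s=\theta$. Split each client displacement into three sums, coming from $\nabla_uf_i(x_i)$, the $\delta_n$ and the $\xi_n$. Split each server displacement into four sums, coming from $\bar g$, the $d_i$, the $\delta_n$ and the $\xi_n$. Cauchy–Schwarz and martingale orthogonality give
$$D\le4\theta^2\big(\Phi+2\omega^2LF+L^2D+2\sigma^2/K\big).$$
Since $\theta L\le1/12$,
$$D\le5\theta^2\big(\Phi+2\omega^2LF+2\sigma^2/K\big). \tag{4}$$

**Descent.** The round update is $z^{r+1}=z^r-\tau(\nabla F+\delta+\xi)$. Here the $i$-th client block of $\delta$ or $\xi$ averages over that client's $K$ steps, and the server block averages over all $NK$ steps. Thus
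$$\mathbb E\|\delta\|_*^2\le L^2D,\qquad \mathbb E\xi=0,\qquad \mathbb E\|\xi\|_*^2\le\sigma^2/K.$$
Smoothness, followed by (4) and $\tau L\le1/12$, gives
$$\begin{aligned}\mathbb EF(z^{r+1})&\le F-\frac\tau2\Phi+\frac\tau2L^2D+\frac{3L\tau^2}2\Big(\Phi+L^2D+\frac{\sigma^2}K\Big)\\
&\le(1+7\kappa)F-\frac\tau4\Phi+\frac{3L\tau^2\sigma^2}K .\end{aligned}\tag{5}$$

Let $M=\Delta+3RL\tau^2\sigma^2/K$. By induction, $\mathbb EF(z^r)\le(1+7\kappa)^rM$ for $r\le R$. Summing (5) and using $F\ge0$ yields
$$\frac{\tau R}4\,\mathcal E_R\le M+7\kappa\sum_{r<R}(1+7\kappa)^rM=(1+7\kappa)^RM.$$
This proves Theorem 1. The choice of $\tau$ in Corollary 1 gives $\kappa R\le1$, and substitution proves the corollary. $\square$

### A.3 PROOF OF THEOREM 2

Use normalized units. Let $\omega=1$ in part (a) and $\omega=N^{-1/2}$ in part (b). Put
$$E_1=\Big(\frac{\omega}{\eta_gR}\Big)^{2/3},\qquad E=\frac1R+E_1,\qquad A=2\cdot10^5 .$$
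Note that $E\le2R^{-2/3}\le1$. We first prove $\mathcal E_R\ge cE$ with exact gradients.

**Case 1: $\min\{\tau_c,\tau_s\}\le A/(RE)$.** Take $f=q(\varepsilon u)$, with $u^0=0$ and $\varepsilon^2=\min\{1,1/(\tau_cR)\}$. Each round increases $\varepsilon u_i$ by $\tau_c\varepsilon^2$, so all iterates stay on the linear part of the ramp. Therefore
$$\mathcal E_R=\min\{1,1/(\tau_cR)\}. \tag{6}$$
Placing the ramp in $v$ gives the same formula with $\tau_s$. One of the two problems has $\mathcal E_R\ge E/A$.

**Case 2: $\eta_s\ge1$, or both $\tau_s\ge4$ and $\eta_g\ge4$.** Start from $v^0=1$.

If $\eta_s\ge1$, take $f=v^2$. The local steps multiply $v$ by $m=(1-2\eta_s)^{NK}$, where $|m|\ge1$. The full round multiplies it by $1+\eta_g(m-1)$, which also has modulus at least $1$.

Otherwise take $f=v^2/2$. Now $m=(1-\eta_s)^{NK}\le1/(1+\theta)$, so
$$\eta_g(1-m)\ge(1/\tau_s+1/\eta_g)^{-1}\ge2.$$
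Again $|v^r|$ never decreases. In both situations $\mathcal E_R\ge1$.

**Preparation for the remaining cases.** Assume that neither case applies. Then $\eta_s<1$ and $\tau_c,\tau_s>A/(RE)\ge R^{-1/3}$. If $\tau_s\ge4$, then $\eta_g<4$. If $\tau_s<4$, then $RE>2$, so $E_1>1/R$ and $\eta_g\le\sqrt R$.

In either situation, $\eta_c,a\ge1/(4NKR)$. By (3) and the assumption on $R$,
$$r_0\le CR^{1/3}\log(NKR)\le R/2 .$$
Thus at least $R'=R-r_0\ge R/2$ rounds follow the warm-up.

Fix a $1$-smooth function $b$ with $b(w)=w$ on $[-62,62]$, $|b'|\le1$ and $|b|\le63$. We apply Lemma 2 with $b_j=\zeta_jb$, where $|\zeta_j|\le1$ and $\sum_j\zeta_j=0$:

- In part (a), the first $\lfloor N/2\rfloor$ coefficients equal $1$, the last $\lfloor N/2\rfloor$ equal $-1$, and any remaining coefficient equals $0$.
- In part (b), $\zeta_j=(\varsigma_j-\bar\varsigma)/2$, where the $\varsigma_j$ are independent uniform signs, independent of the order.

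In part (b), we bound the error averaged over the signs. Some fixed choice of signs then attains the bound. For any fixed weights $\alpha_j$ and any round with order $\pi$,
$$\sum_j\alpha_j\zeta_{\pi(j)}\quad\text{has the law of}\quad\frac12\sum_j(\alpha_j-\bar\alpha)\varsigma_j. \tag{7}$$

**Case 3: $\tau_s\ge4$.** Here $\theta\ge1$. Take $g(w)=w^2/2$. Put
$$p=(1-\eta_s)^K,\qquad \alpha_j=(1-p)p^{N-j},\qquad Y_r=\sum_j\alpha_j\zeta_{\pi_r(j)},$$
where $\pi_r$ is the order in round $r\ge r_0$.

If $|w^r|\le1$, all local iterates stay in $[-1,1]$, and
$$w^{r+1}=\big(1-\eta_g(1-p^N)\big)w^r-\eta_gY_r .$$
The coefficient of $w^r$ has modulus at most $\eta_g$, so $|Y_r|\le|w^r|+|w^{r+1}|$. This inequality also holds when $|w^r|>1$, since $|Y_r|\le1$.

Let $\ell=\lfloor N/2\rfloor\ge N/3$. The sum of the last $\ell$ weights minus the sum of the first $\ell$ weights is
$$d=(1-p^\ell)(1-p^{N-\ell})\ge(1-e^{-1/3})^2 .$$
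In part (a), $|Y_r|=d$. In part (b), (7) and Cauchy–Schwarz give $\mathbb EY_r^2\ge d^2/(4N)$.

Since $\Phi(z^r)\ge(w^r)^2$, summing over $r_0\le r\le R-2$ gives $\mathcal E_R\ge c\omega^2$. Finally, $E\le2\omega^2$, where in part (b) we use $R\ge N$.

**Case 4: $\tau_s<4$.** Here $E\le2E_1$, so
$$\omega\theta\ge\frac{A\omega}{\eta_gRE}=\frac{AE_1^{3/2}}E\ge\sqrt E,\qquad R'\tau_s\,\omega\theta\ge\frac{A}{2\sqrt E}\ge\frac A2. \tag{8}$$
Set $\delta=\omega\theta/2000<1$. Define $g$ by
$$g(0)=1,\qquad g'(w)=\delta-\min\{w_-,4\}.$$
This function is $1$-smooth and non-negative. Call round $r\ge r_0$ *low* if $|g'(w^r)|<\delta$, and *high* otherwise. A low round starts in $(-2\delta,0)$. We show that a constant fraction of the rounds are high in expectation.

For round $r$, define
$$X_n=\frac1{NK}\sum_{m<n}\zeta_{i(m)},\qquad Z_r=\frac1{NK}\sum_{n<NK}(X_n)_+ .$$
We claim that
$$\mathbb EZ_r\ge\omega/84,\qquad \mathbb EZ_r^2\le\omega^2. \tag{9}$$
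At least one third of the indices satisfy $n/K\in[N/4,3N/4]$. In part (a), $X_n\ge1/4$ at these indices and $|X_n|\le1$ always, which proves (9).

In part (b), write $X_n=\frac1N\sum_j\alpha_j\zeta_{\pi_r(j)}$. The weights lie in $[0,1]$, sum to $x=n/K$, and include at most one fractional value. At the indices just specified,
$$\sum_j(\alpha_j-\bar\alpha)^2\ge x(1-x/N)-\tfrac14\ge N/16.$$
By (7), $X_n$ is then symmetric, with $\mathbb EX_n^2\ge1/(64N)$ and $\mathbb EX_n^4\le3(\mathbb EX_n^2)^2$. Hölder's inequality gives $\mathbb E(X_n)_+\ge\omega/(16\sqrt3)$. Also $\mathbb EX_n^2\le1/N$ for every $n$. This proves (9).

Every local $w$-gradient has modulus at most $5$. Hence all iterates of a round, including $w^{r+1}$, lie within distance $20$ of $w^r$. If $|w^r|\le42$, then $b'=1$ at all these iterates, and
$$w_n=w^r-\theta X_n-n\eta_s\delta+Q_n,\qquad Q_n=\eta_s\sum_{m<n}\min\{(w_m)_-,4\}.$$
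Put $Q=Q_{NK}$, so that $0\le Q_n\le Q$. Since $X_{NK}=0$,
$$w^{r+1}-w^r=-\tau_s\delta+\eta_gQ .$$
In a low round, $w^r<0$ and $\theta X_n\le4$, so $\min\{(w_n)_-,4\}\ge\theta(X_n)_+-Q$. Summing gives $Q\ge\theta(\theta Z_r-Q)$, and hence $Q\ge\theta^2Z_r/5$.

Let $\Pi$ be the projection onto $[-22,22]$. In every round $r\ge r_0$,
$$\Pi(w^{r+1})-\Pi(w^r)\ge-\tau_s\delta+\frac{\tau_s\theta}5Z_r\mathbf 1\{r\text{ low}\}.$$
Indeed, in a low round the projection changes neither endpoint. In a high round with $|w^r|\le42$, we use that $\Pi$ is monotone and $1$-Lipschitz. If $|w^r|>42$, the left side is zero.

Summing over $r_0\le r<R$ and using (8), we obtain on every sample path
$$\sum_{r\text{ low}}Z_r\le\frac{R'\omega}{400}+\frac{220}{\tau_s\theta}\le\frac{R'\omega}{200}.$$
By (9) and Cauchy–Schwarz,
$$\Big(\frac{R'\omega}{150}\Big)^2\le\Big(\mathbb E\sum_{r\text{ high}}Z_r\Big)^2\le\mathbb E[\#\text{high rounds}]\cdot R'\omega^2 .$$
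Thus the expected number of high rounds is at least $cR$. Each has $\Phi\ge\delta^2$, and $\delta^2\ge cE$ by (8). This completes the proof for exact gradients.

**The noise term.** It remains to find a problem with $\mathcal E_R\ge c\min\{1,\sigma/\sqrt{KR}\}$. If $\tau_cR\le1$, use (6). Otherwise put $\mu=\min\{\tau_c,1/2\}$, so that $\mu R\ge1$. By (6) and the bound $c/R$ just proved, some problem has $\mathcal E_R\ge c/(\mu R)$.

For a second problem, take $f=\lambda u^2/2$ with $\lambda=\mu/\tau_c$ and $u^0=0$. Add independent uniform noise $\pm\sigma$ to each client-side gradient. Since $K\eta_c\lambda\le1/2$, a round multiplies $u_i$ by a number in $[1-\mu,1]$ and adds independent centered noise of variance at least $\tau_c^2\sigma^2/(4K)$. For $r\ge R/2$,
$$\mathbb E\Phi(z^r)\ge\frac{\mu^2\sigma^2}{4K}\sum_{j<r}(1-\mu)^{2j}\ge\frac{c\mu\sigma^2}K .$$
The larger of the two errors is at least their geometric mean, which is at least $c\sigma/\sqrt{KR}$. Taking the worst of the problems constructed above proves the theorem. $\square$

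### A.4 PROOF OF THEOREM 3

Use normalized units. Let $t_0\le1$ be a small absolute constant and $C_1$ a large one. We may assume $\tau_s\le t_0$. Indeed, replacing $f(u,v)$ by $f(u,\lambda v)$ with $0<\lambda\le1$ preserves normalization, and the variable $\lambda v$ then has learning rate $\lambda^2\eta_s$. This replacement preserves the losses and multiplies the server gradient by $\lambda$. Reducing $\tau_s$ to $t_0$ changes $\gamma$ by at most a constant factor.

**The loss.** Put
$$k=C_1\max\{1/\theta,\ \tau_s/\tau_c\},\qquad \varphi_j=2\pi j/N,$$
$$\Psi(y,\vartheta)=2+h(\|y\|)-\sum_j\chi_j(y)\big(1-\cos(\vartheta-\varphi_j)\big)\ \ge0 .$$
For scalar $w>0$, define
$$\rho=w/k,\qquad \vartheta=k\log\rho,\qquad P(u,w)=\rho^2\,\Psi(u/\rho,\vartheta).$$
Set $P=0$ for $w\le0$. All clients use $f=S+P$, starting from $u=0$, $s=0$ and $w=k$. The initial loss is at most $13$.

**Smoothness.** With $y=u/\rho$,
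$$\nabla_uP=\rho\nabla_y\Psi,\qquad 
\partial_wP=\rho\Big[\partial_\vartheta\Psi+\frac{2\Psi-y\cdot\nabla_y\Psi}{k}\Big]. \tag{10}$$
Both expressions have the form $\rho\,\Xi(y,\vartheta)$. The derivatives of such an expression in $u$ and $w$ are
$$\nabla_y\Xi\qquad\text{and}\qquad\partial_\vartheta\Xi+\big(\Xi-(y\cdot\nabla_y)\Xi\big)/k .$$
These derivatives, and $\Xi$ itself, are bounded by absolute constants. On $\|y\|\le4$, this follows from the bounds on the fixed functions and the disjointness of the selectors. On $\|y\|\ge4$, it follows because $\Psi$ is homogeneous of degree zero in $y$.

Thus $P$ has bounded Hessian for $w>0$, with $|P|\le C\rho^2$ and $\|\nabla P\|\le C\rho$. Its extension by zero is therefore $C$-smooth, and $f$ is normalized.

**Separation.** By (10), each local step changes $\rho$ by a relative amount at most $C\eta_s/k$. Throughout a round, including its global update, the relative change is at most
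$$C\tau_s/k\le (C/C_1)\min\{1,\tau_c\}.$$
For large $C_1$, $\rho$ remains positive and Lemma 1 applies, since $P$ has the form (2). From round $r_0$ on, client $j$ has
$$\partial_wP=-\rho\sin(\vartheta-\varphi_j)+O(\rho/k).$$
Using $k\log(1+x/k)=x+O(x^2/k)$, we find that the local steps satisfy
$$\vartheta_{n+1}=\vartheta_n+\eta_s\sin(\vartheta_n-\varphi_{i(n)})+O(\eta_s/k). \tag{11}$$
All implicit constants here and below are absolute and independent of $t_0$ and $C_1$.

**Drift over one round.** Put $\phi_n=\vartheta_0-\varphi_{i(n)}$. Equation (11) gives $\vartheta_n-\vartheta_0=O(\theta)$. Substituting this back into (11), and using $1/k\le\theta$, gives
$$\vartheta_n-\vartheta_0=\eta_s\sum_{m<n}\sin\phi_m+O(\theta^2).$$
A Taylor expansion in (11) now yields
$$\vartheta_{NK}-\vartheta_0=\eta_s\sum_n\sin\phi_n+\eta_s^2\sum_{m<n}\sin\phi_m\cos\phi_n+O(\theta^3+\theta/k).$$

Since $N\ge3$, we have $\sum_ne^{\mathrm i\phi_n}=\sum_ne^{2\mathrm i\phi_n}=0$. The first sum above therefore vanishes, and so does
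$$\sum_{m<n}\sin(\phi_m+\phi_n)=\tfrac12\operatorname{Im}\Big[\Big(\sum_ne^{\mathrm i\phi_n}\Big)^2-\sum_ne^{2\mathrm i\phi_n}\Big].$$
Under cyclic order, it follows that
$$\sum_{m<n}\sin\phi_m\cos\phi_n=\frac12\sum_{m<n}\sin(\phi_m-\phi_n)=\frac{K^2}2\sum_{d=1}^{N-1}(N-d)\sin\frac{2\pi d}N=\frac{K^2N}4\cot\frac\pi N .$$
The quantity $\cot(\pi/N)/(4N)$ increases with $N$ and exceeds $1/21$ at $N=3$. The error term is at most $C\theta^2(t_0+1/C_1)$. Choosing $t_0$ small and $C_1$ large therefore gives
$$\vartheta_{NK}-\vartheta_0\ge\theta^2/40 .$$

**Growth.** The local steps of each round $r\ge r_0$ multiply $\rho$ by at least $1+\theta^2/(40k)$. After the global update,
$$\rho^{r+1}\ge\Big(1+\frac{\tau_s\theta}{40k}\Big)\rho^r=\Big(1+\frac{\theta\min\{\tau_s\theta,\tau_c\}}{40C_1}\Big)\rho^r\ge(1+c\gamma)\rho^r .$$

At the start of such a round, client $j$ has $\Psi=1+h(\|y\|)+\cos(\vartheta-\varphi_j)$ and $y\cdot\nabla_y\Psi\le0$. The sines and cosines average to zero over the clients. Hence, by (10),
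$$F(z^r)\ge(\rho^r)^2,\qquad \Phi(z^r)\ge(2\rho^r/k)^2 .$$
Since $0<\gamma\le1$, both claims follow. $\square$
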